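# Averaging over Random Orderings Exactly with Optimally Few Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shapley values, MinHash similarities and permutation-pooled predictions are all averages over the $n!$ orderings of $n$ items. We study how many orderings a weighted average needs in order to be exact when at most $K$ items interact at a time. Equivalently, we ask for the size of a $K$-restricted min-wise independent family with real weights. For general $K$, the known lower and upper bounds have orders $n^{\lfloor (K-1)/2\rfloor}$ and $n^K$. We show that the lower bound gives the correct order. For all $K\le n$, the minimum size lies between $V/2$ and $3KV$, where $V=\sum_{j\le \lfloor (K-1)/2\rfloor}\binom nj$. The construction extends to random orderings that are exchangeable within a few classes. It also gives the optimal order for the number of passes that an incremental learner needs to compute Shapley values and interactions. Some of our weights are negative, and we do not settle the version of the problem that requires probability weights.

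## 1 Introduction

Random orderings appear throughout machine learning. In data valuation, a training example is credited with its average contribution when the examples arrive in random order (Ghorbani & Zou, 2019). In similarity search, the Jaccard similarity of two sets is the probability that a random ordering gives them the same first element (Broder, Charikar, Frieze, & Mitzenmacher, 2000). In Janossy pooling, a sequence model is made permutation invariant by averaging it over all orderings of its input (Murphy, Srinivasan, Rao, & Ribeiro, 2019). Each ordering costs one pass over the items, so we would like to use few of them.

The usual approach is to sample the orderings (Castro, Gómez, & Tejada, 2009). Mitchell, Cooper, Frank, & Holmes (2022) treat their selection as a quadrature problem, and their methods include Bayesian quadrature, whose weights are unconstrained real numbers. A basic question about quadrature is how many nodes are needed for exactness up to a given order. For pairwise interactions, one ordering and its reverse are enough (Mayer & Wüthrich, 2025).

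For higher orders, the question has been studied with probability weights under the name $K$-restricted min-wise independence (Broder et al., 2000). A rank argument gives the lower bound $\Omega(n^{\lfloor (K-1)/2\rfloor})$. This is due to Norin (see Matoušek & Stojaković, 2003) and to Itoh, Takei, & Tarui (2003). Counting the linear constraints gives the upper bound $O(n^K)$ (Broder et al., 2000; Matoušek & Stojaković, 2003). Tarui, Itoh, & Takei (2003) closed the gap up to logarithmic factors for $K=3,4$. Both general bounds remain valid for real weights. To our knowledge, the correct exponent was not known for any $K\ge5$ with either kind of weight.

Other work counts evaluations of a set function instead of orderings. Hu & Wang (2023) compute the Shapley values of an order-$K$ model from the coalitions within distance $\lceil K/2\rceil$ of the empty set and the full set. Uribarri & Matakos (2026) give lower bounds and further exact rules for this measure of cost. We also use sets near the two extremes. The difficulty is that a pass visits only one set of each size, so visiting all the coalitions of Hu & Wang takes a factor of $n$ too many passes. In addition, all steps of an ordering must share one weight. Our results are as follows.

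a. We determine the minimum size of an exact rule with real weights to within a factor $6K$, for all $K\le n$. For fixed $K$ it is $\Theta(n^{\lfloor (K-1)/2\rfloor})$.

b. We give an explicit family of orderings of this order of size. Its weights solve a linear system whose size depends only on $K$.

c. We extend the construction to distributions that are exchangeable within classes of items.

d. We show that computing all Shapley interactions of size $q$ exactly takes $\Theta(n^{\lfloor (K+q)/2\rfloor-1})$ passes, even for adaptive randomized algorithms.

Section 2 defines the problem and presents the results. Section 3 compares them with earlier bounds, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Methodologies

We begin with the averages to be computed. We then give the general construction, sharpen it for uniform orderings, and apply it to Shapley interactions.

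### 2.1 Random-order averages

Let $[n]=\{1,\dots,n\}$. For an ordering $\pi$ of $[n]$, let $\mathrm{Pre}_i(\pi)$ be the set of items before $i$. We identify a set function with its multilinear extension and use the degree of that polynomial. The value of the extension at $x\in[0,1]^n$ is the mean of the function on a random set that contains each $i$ independently with probability $x_i$ (Owen, 1972).

A *cost of order $K$* is a function

$$L(\pi)=\sum_{i=1}^n \ell_i(\mathrm{Pre}_i(\pi)), \qquad (1)$$

where each $\ell_i$ is a function of degree at most $K-1$ on the subsets of $[n]\setminus i$. A *rule* assigns real weights $w_\pi$ to orderings, and its *size* is the number of nonzero weights. The rule is *exact to order $K$* for a distribution $\mu$ if

$$\sum_\pi w_\pi L(\pi)=\mathbb E_{\pi\sim\mu}L(\pi)$$

for every cost of order $K$. Taking $L=1$ shows that the weights sum to one. Throughout, we write

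$$r=\lfloor (K-1)/2\rfloor,\qquad V=\sum_{j=0}^r\binom nj .$$

The Shapley value of item $i$ for a set function $f$ is the mean of $f(\mathrm{Pre}_i(\pi)\cup i)-f(\mathrm{Pre}_i(\pi))$ over uniform $\pi$.

**Proposition 1.** For uniform $\mu$, the following statements about a rule are equivalent.

(1) It is exact to order $K$.

(2) For every $f$ of degree at most $K$ and every $i$, the sum $\sum_\pi w_\pi\big(f(\mathrm{Pre}_i(\pi)\cup i)-f(\mathrm{Pre}_i(\pi))\big)$ is the Shapley value of $i$.

(3) For every $S$ with $|S|\le K$ and every $i\in S$, the orderings in which $i$ is the first element of $S$ have total weight $1/|S|$.

With nonnegative weights, statement (3) is the definition of $K$-restricted min-wise independence. Here are two more uses of an exact rule.

**Example 1.** Let $A$ and $B$ be nonempty sets with $|A\cup B|\le K$. They have the same first element exactly when the first element of $A\cup B$ lies in $A\cap B$. The weighted MinHash estimate therefore equals $|A\cap B|/|A\cup B|$.

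**Example 2.** Suppose a sequence model keeps the sum of the feature vectors of the items read so far. At each item it emits a polynomial of degree at most $K-1$ in this sum, with coefficients that depend on the item. Unnormalized causal linear attention with a polynomial readout and no positional encoding has this form. The total output is a cost of order $K$, so the rule returns its full Janossy average.

### 2.2 Averaging with exchangeable classes

Some symmetry is needed for small families to exist. Matoušek & Stojaković (2003) show that when the items are drawn with suitably chosen priorities, a matching distribution needs $\Omega(n^K)$ orderings. We use the following condition.

**Assumption 1.** The items are partitioned into nonempty classes $M_1,\dots,M_g$, and $\mu$ is unchanged when items are relabeled within their classes.

The uniform distribution has $g=1$. Other examples are Plackett–Luce distributions with $g$ distinct scores, and orderings that first shuffle the classes and then shuffle each class.

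A *split* is a triple $(j,X,Y)$ with $X\subseteq Y\subseteq[n]$ and $Y\setminus X\subseteq M_j$. It defines two orderings, each made of three piles:

$$\pi^+_{X,Y}=\big(X\uparrow,\ (Y\setminus X)\uparrow,\ ([n]\setminus Y)\uparrow\big),\qquad \pi^-_{X,Y}=\big(X\uparrow,\ (Y\setminus X)\downarrow,\ ([n]\setminus Y)\uparrow\big).$$

The arrows denote increasing and decreasing order. The *type* of the split consists of $j$ and all the counts $|X\cap M_l|$ and $|Y\cap M_l|$.

We call a union of classes a *corner*. The split is *short* if there are corners $Z\subseteq Z'$, with $Z'\setminus Z$ equal to $\emptyset$ or $M_j$, such that

$$|(X\triangle Z)\cup(Y\triangle Z')|\le r. \qquad (2)$$

Whether a split is short depends only on its type. For $g=1$, it means that one of the three piles holds all but at most $r$ items.

**Theorem 1.** Suppose that Assumption 1 holds.

(1) If $K$ is odd, some rule that is exact to order $K$ uses only the orderings $\pi^\pm_{X,Y}$ of short splits. The weight contributed by a split depends only on its type and the sign. The size of the rule is at most $3g\,2^{g+r}V$.

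(2) If $K$ is even and $\mu$ is invariant under reversal, then the average of the rule for $K-1$ and its reversal is exact to order $K$.

(3) If $\mu$ gives positive probability to every ordering, then every rule that is exact to order $K$ has size at least $V/2$.

Part (3) is the known rank bound, which we prove for completeness.

We outline the reason for part (1) when $g=1$. By duality, it is enough to show that a cost which vanishes on the short splits has mean zero. Deal the items independently into the three piles with probabilities $s$, $s'-s$ and $1-s'$. The expected cost of the middle pile is a polynomial $F(s,s')$ of degree at most $2r+1$.

The short splits control the Taylor expansion of $F$, through degree $r$, at $(0,0)$, $(0,1)$ and $(1,1)$. The fourth vertex $(1,0)$ would need a negative probability, but reversing the middle pile exchanges $s$ and $s'$ and supplies it. Expansions through degree $r$ at all four vertices determine a polynomial of degree $2r+1$, and here they force $F(s,s')=\varphi(s')-\varphi(s)$ for some polynomial $\varphi$. The mean cost then telescopes to zero.

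### 2.3 Averaging over uniform orderings

Let $N(n,K)$ be the minimum size of a rule that is exact to order $K$ for the uniform distribution. The orderings in Theorem 1 satisfy many linear relations. Removing redundant ones replaces the factor $2^r$ by a factor linear in $K$, which gives our main result.

**Theorem 2.** For all $1\le K\le n$,

$$\frac12\sum_{j=0}^{\lfloor (K-1)/2\rfloor}\binom nj\ \le\ N(n,K)\ \le\ 3K\sum_{j=0}^{\lfloor (K-1)/2\rfloor}\binom nj .$$

In particular, $N(n,K)=\Theta(n^{\lfloor (K-1)/2\rfloor})$ for every fixed $K$.

**Example 3.** Let $K=3$. Start from the identity ordering $(1,\dots,n)$. Give weight $1/6$ to its reverse, to the $n-1$ orderings that move one item to the front, and to the $n-1$ orderings that move one item to the back. Give the remaining weight $(7-2n)/6$ to the identity.

Among $i<j$, item $j$ is first when it moves to the front, when $i$ moves to the back, or in the reverse ordering. The total weight is $1/2$. Among $i<j<l$, item $j$ is first when it moves to the front or $i$ moves to the back. Item $l$ is first when it moves to the front or in the reverse ordering. Each has total weight $1/3$, which leaves $1/3$ for $i$. Hence $N(n,3)\le 2n$, and adding reversals gives $N(n,4)\le4n-2$.

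For general $K$, the weights come from a small linear system. Suppose that $S$ has $a$ elements below $i$ and $b$ elements above it. Let $x,y,z$ mark the sizes of the three piles, and put $\sigma=x+y+z$. By considering the pile that contains $i$, we see that the splits for which $i$ is first in $S$ under $\pi^+_{X,Y}$ are counted by

$$G^+_{a,b}=\sigma^{n-1-a-b}\Big(x(y+z)^a\sigma^b+yz^a(y+z)^b+\mathbf 1[a=0]\,z^{b+1}\Big).$$

The polynomial $G^-_{a,b}$ is obtained by exchanging $a$ and $b$ in the middle term. By Proposition 1, exactness to order $2r+1$ is the system

$$\sum_{\pm}\ \sum_{\substack{m_1+m_2+m_3=n\\ \max_l m_l\ge n-r}} w^\pm_{m}\,[x^{m_1}y^{m_2}z^{m_3}]\,G^\pm_{a,b}=\frac1{a+b+1},\qquad a+b\le 2r. \qquad (3)$$

It has $O(K^2)$ equations and unknowns, and Theorem 1 guarantees a solution. Table 2-1 collects the steps.

**Table 2-1. Constructing an exact rule for uniform orderings**

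| Step | Action |
|---|---|
| Input | Number of items $n$ and order $K$. |
| 1 | Solve Equation (3). |
| 2 | For every short split with pile sizes $m$, add weight $w^\pm_m$ to $\pi^\pm_{X,Y}$. |
| 3 | If $K$ is even, average the rule with its reversal. |
| 4 | Regard each ordering as the functional $L\mapsto L(\pi)$ on costs of order $K$. Rewrite the rule on a linearly independent subset by Gaussian elimination. |
| Output | An exact rule of size at most $3KV$. |

### 2.4 Computing Shapley values and interactions from passes

Suppose that $f(u)$ is the utility of a learner trained on the set $u$, and that the learner can be updated one example at a time. A *pass* chooses an ordering and reveals $f$ on all of its prefixes. We now allow an algorithm to choose its passes adaptively and to process the values in any way.

For $u\cap S=\emptyset$, let $\Delta_Sf(u)=\sum_{W\subseteq S}(-1)^{|S\setminus W|}f(u\cup W)$. The Shapley interaction index of a set $S$ of size $q$ is (Grabisch & Roubens, 1999)

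$$I_S(f)=\sum_{u\subseteq[n]\setminus S}\frac{|u|!\,(n-q-|u|)!}{(n-q+1)!}\,\Delta_Sf(u). \qquad (4)$$

The case $q=1$ is the Shapley value.

**Theorem 3.** Fix $1\le q\le K$. Computing all indices of size $q$ exactly, for every $f$ of degree at most $K$, takes $\Theta(n^{\lfloor (K+q)/2\rfloor-1})$ passes. The upper bound is deterministic and nonadaptive. The lower bound holds for the worst-case number of passes of any adaptive randomized algorithm that succeeds with positive probability on every such $f$.

The new part is the upper bound. The lower bound follows from counting evaluations, as do the bounds of Uribarri & Matakos (2026) for values and pairwise indices.

## 3 Comparisons

Table 3-1 compares the number of orderings needed for exact Shapley values. The earlier families have nonnegative weights. The formula of Hu & Wang (2023) is not a weighted average of orderings. It evaluates all sets of size $r+1$, so we list the number of passes needed just to visit those sets.

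**Table 3-1. Number of orderings for fixed order $K$**

| Order | Lower bound | Earlier min-wise families | Hu & Wang formula | This paper |
|---|---|---|---|---|
| 3 | $\Omega(n)$ | $O(n\log^2n)$ | $\Omega(n^2)$ | $2n$ |
| 4 | $\Omega(n)$ | $O(n\log^3n)$ | $\Omega(n^2)$ | $4n-2$ |
| 5 | $\Omega(n^2)$ | $O(n^5)$ | $\Omega(n^3)$ | $O(n^2)$ |
| 6 | $\Omega(n^2)$ | $O(n^6)$ | $\Omega(n^3)$ | $O(n^2)$ |
| $K\ge5$ | $\Omega(n^r)$ | $O(n^K)$ | $\Omega(n^{r+1})$ | $O(n^r)$ |

Our rule evaluates $O(n^{r+1})$ sets in total, the same order as that formula. Thus the saving in passes costs only a constant factor in evaluations.

The rule also keeps useful properties when $f$ has degree above $K$. Its weights sum to one, so its attributions always add up to $f([n])-f(\emptyset)$. An item that never changes $f$ receives zero. After a uniformly random relabeling of the items, every ordering in the rule is uniform, so the estimate is unbiased for every $f$.

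## 4 Future works

We have determined the size of exact rules with real weights up to a factor $6K$. The main remaining question is whether nonnegative weights can reach the same exponent for $K\ge5$. Theorem 2 shows that a proof of any larger exponent would have to use nonnegativity.

A related question concerns stability. Our weights can grow with $n$, as in Example 3, so they can amplify noise and interactions of order above $K$. We do not know whether rules of optimal size can have bounded total absolute weight. Finally, for even $K$ and distributions that are not invariant under reversal, applying Theorem 1 with $K+1$ leaves a gap of a factor $n$.

## References

Ball, S., & Serra, O. (2009). Punctured combinatorial Nullstellensätze. *Combinatorica*, 29.

Broder, A., Charikar, M., Frieze, A., & Mitzenmacher, M. (2000). Min-wise independent permutations. *Journal of Computer and System Sciences*, 60.

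Castro, J., Gómez, D., & Tejada, J. (2009). Polynomial calculation of the Shapley value based on sampling. *Computers & Operations Research*, 36.

Ghorbani, A., & Zou, J. (2019). Data Shapley: Equitable valuation of data for machine learning. *ICML*.

Grabisch, M., & Roubens, M. (1999). An axiomatic approach to the concept of interaction among players in cooperative games. *International Journal of Game Theory*, 28.

Hu, L., & Wang, K. (2023). Computing SHAP efficiently using model structure information. arXiv preprint.

Itoh, T., Takei, Y., & Tarui, J. (2003). On the sample size of k-restricted min-wise independent permutations and other k-wise distributions. *STOC*.

Matoušek, J., & Stojaković, M. (2003). On restricted min-wise independence of permutations. *Random Structures & Algorithms*, 23.

Mayer, M., & Wüthrich, M. V. (2025). Shapley values: Paired-sampling approximations. arXiv:2508.12947.

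Mitchell, R., Cooper, J., Frank, E., & Holmes, G. (2022). Sampling permutations for Shapley value estimation. *Journal of Machine Learning Research*, 23.

Murphy, R., Srinivasan, B., Rao, V., & Ribeiro, B. (2019). Janossy pooling: Learning deep permutation-invariant functions for variable-size inputs. *ICLR*.

Owen, G. (1972). Multilinear extensions of games. *Management Science*, 18.

Tarui, J., Itoh, T., & Takei, Y. (2003). A nearly linear size 4-min-wise independent permutation family by finite geometries. *RANDOM–APPROX*.

Uribarri, G., & Matakos, A. (2026). The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325.

## Appendix

### Proof of Proposition 1

If $f$ has degree at most $K$, then $\ell_i(u)=f(u\cup i)-f(u)$ has degree at most $K-1$. Taking this $\ell_i$ and setting the other terms of Equation (1) to zero shows that statement (1) implies statement (2).

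The function $f(u)=\mathbf 1[u\cap S\ne\emptyset]$ has degree $|S|$. The contribution of $i\in S$ in an ordering is one if $i$ is first in $S$, and zero otherwise. So statement (2) implies statement (3).

The products $\prod_{l\in T}(1-x_l)$, with $T\subseteq[n]\setminus i$ and $|T|\le K-1$, span the possible functions $\ell_i$. At $\mathrm{Pre}_i(\pi)$, such a product indicates that $i$ is first in $T\cup i$. So statement (3) implies statement (1) by linearity. ∎

### A truncation lemma

We say that a polynomial *vanishes to order $r+1$* at a point if its Taylor expansion there has no terms of degree at most $r$. Define

$$b_{2a}(y)=\big(y(1-y)\big)^a,\qquad b_{2a+1}(y)=y\big(y(1-y)\big)^a .$$

Since $b_e$ has degree $e$, the products $\prod_l b_{e_l}(y_l)$ form a basis of $\mathbb R[y_1,\dots,y_d]$. Let $T_r$ be the linear map that keeps the basis elements with $\sum_l\lfloor e_l/2\rfloor\le r$ and deletes the others. Because $b_0=1$, the result does not change if we regard a polynomial as a function of additional variables.

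The next lemma is a standard fact about multiple zeros on a grid (see Ball & Serra, 2009). We include its proof.

**Lemma 1.** Let $P\in\mathbb R[y_1,\dots,y_d]$.

(1) $T_rP$ agrees with $P$ on $\{0,1\}^d$, and its degree in each variable is at most that of $P$.

(2) If $P$ has total degree at most $2r+1$, then $T_rP=P$.

(3) If $P$ vanishes to order $r+1$ at every point of $\{0,1\}^d$, then $T_rP=0$.

*Proof.* Every deleted basis element contains a factor $y_l(1-y_l)$, so it vanishes on the cube. The expansion of a monomial $\prod_l y_l^{m_l}$ uses only indices with $e_l\le m_l$ for all $l$. These two facts give (1) and (2).

For (3), assume $P\neq0$ and group its expansion as

$$P=\sum_a P_a(y)\prod_l\big(y_l(1-y_l)\big)^{a_l},$$

where each $P_a$ is multilinear. Let $k$ be the least value of $|a|=\sum_l a_l$ with $P_a\neq0$. Choose such an $a$ and a vertex $z$ with $P_a(z)\ne0$. Substituting $y=z+\xi$ gives $y_l(1-y_l)=\pm\xi_l-\xi_l^2$. The part of degree $k$ in $\xi$ is therefore $\sum_{|a|=k}\pm P_a(z)\xi^a$, which is nonzero. Hence $k\ge r+1$, and $T_r$ deletes every term. ∎

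### Proof of Theorem 1

**Part (1).** Here $K=2r+1$. We first count the orderings. There are $g$ choices of $j$, then $3\cdot2^{g-1}$ choices of $(Z,Z')$, and two signs. Each of the at most $r$ exceptional items in Equation (2) can lie in at most two piles. This gives at most $3g\,2^{g+r}V$ orderings.

For a short type $\tau$, let $\Lambda^\pm_\tau(L)$ be the sum of $L(\pi^\pm_{X,Y})$ over the splits of that type. We must show that $L\mapsto\mathbb E_\mu L$ is a linear combination of these functionals. The costs of order $K$ form a finite-dimensional space. So it suffices to fix a cost $L$ with

$$\Lambda^\pm_\tau(L)=0\quad\text{for all short types }\tau\text{ and both signs}, \qquad (5)$$

and to prove that $\mathbb E_\mu L=0$.

*Step 1: separating the piles.* Dividing Equation (1) among the three piles gives

$$L(\pi^\pm_{X,Y})=h(X)+e^\pm(X,Y)+h'(Y).$$

The first term depends only on $X$ and the last only on $Y$, because each $\ell_i$ sees only the set of predecessors. Define

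$$\delta^\pm(X,Y)=e^\pm(X,Y)-h(Y)+h(X)=L(\pi^\pm_{X,Y})-L(\pi^+_{Y,Y}).$$

If $(j,X,Y)$ is short, then $(j,Y,Y)$ is short, with corners $Z',Z'$. Also, every $Y$ with the prescribed class counts occurs equally often among the splits of a given type. Therefore Equation (5) implies that $\delta^\pm$ sums to zero over each short type.

*Step 2: a random split.* For $t\in\mathbb R^g$, let $x(t)\in\mathbb R^n$ equal $t_l$ on $M_l$. Let $H(t)$ be the multilinear extension of $h$ evaluated at $x(t)$.

Fix a class $j$, and write $H[s]$ for $H(t)$ with $t_j$ replaced by $s$. Give the split $(j,X,Y)$ the weight

$$P(X,Y)=s^{|X\cap M_j|}(s'-s)^{|Y\setminus X|}(1-s')^{|M_j\setminus Y|}\prod_{l\ne j}t_l^{|X\cap M_l|}(1-t_l)^{|M_l\setminus X|}.$$

This weight depends only on the type. When $0<s<s'<1$ and $0<t_l<1$, it is a probability distribution that assigns the items to piles independently. Identities proved on this open set hold as polynomial identities in the $g+1$ variables $s,s',(t_l)_{l\neq j}$. We suppress the variables $t_l$ below.

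The means of $h(X)$ and $h(Y)$ are $H[s]$ and $H[s']$. An item $i\in M_j$ lies in the middle pile with probability $s'-s$. Given this event, in $\pi^+_{X,Y}$ it is preceded by each smaller item of $M_j$ with probability $s'$, by each larger item of $M_j$ with probability $s$, and by each item of another class $M_l$ with probability $t_l$. These events are independent. Let $x^{(i)}$ be the vector of these probabilities. The mean of $e^+$ is

$$F(s,s')=(s'-s)\sum_{i\in M_j}\ell_i(x^{(i)}), \qquad (6)$$

which has total degree at most $2r+1$. Reversing the middle pile exchanges $s$ and $s'$ in $x^{(i)}$, so the mean of $e^-$ is $-F(s',s)$. Setting

$$D(s,s')=F(s,s')-H[s']+H[s],$$

we obtain

$$\sum_{X,Y}P(X,Y)\,\delta^+(X,Y)=D(s,s'),\qquad \sum_{X,Y}P(X,Y)\,\delta^-(X,Y)=-D(s',s). \qquad (7)$$

*Step 3: vanishing at the vertices.* By Step 1, the short splits contribute zero to both sums in Equation (7).

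Consider a vertex with $(s,s')\in\{(0,0),(0,1),(1,1)\}$ and all $t_l\in\{0,1\}$. At this vertex, $P$ is concentrated on a pair of corners $(Z,Z')$ with $Z'\setminus Z$ equal to $\emptyset$ or $M_j$. Each $P(X,Y)$ is a product of $n$ linear factors, one for each item. The factor of every item in $(X\triangle Z)\cup(Y\triangle Z')$ is zero at the vertex. A split that is not short has at least $r+1$ such items. Hence both sums vanish to order $r+1$ there.

The first identity in Equation (7) now shows that $D$ vanishes to order $r+1$ at all these vertices. The second, used at $(s,s')=(0,1)$, shows the same when the arguments of $D$ are $(1,0)$. Thus $D$ vanishes to order $r+1$ on all of $\{0,1\}^{g+1}$.

*Step 4: truncation.* By Lemma 1, $T_rD=0$ and $T_rF=F$. Let $\varphi=T_rH$, which does not depend on $j$. Applying $T_r$ to the definition of $D$ gives

$$F(s,s')=\varphi[s']-\varphi[s].$$

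Divide by $s'-s$ and let $s'$ tend to $s=t_j$. By Equation (6),

$$\sum_{i\in M_j}\ell_i(x(t))=\frac{\partial\varphi}{\partial t_j}(t),\qquad j=1,\dots,g. \qquad (8)$$

Lemma 1 also gives $\varphi(\mathbf 1)-\varphi(\mathbf 0)=h([n])-h(\emptyset)$. This is the cost of the identity ordering. The split $(j,\emptyset,\emptyset)$ is short and is the only split of its type, so Equation (5) gives

$$\varphi(\mathbf 1)-\varphi(\mathbf 0)=0. \qquad (9)$$

*Step 5: telescoping.* Let $n_l=|M_l|$. The degree of $H$ in $t_l$ is at most $n_l$, and so is that of $\varphi$. We can therefore expand $\varphi$ in the Bernstein basis:

$$\varphi=\sum_m\beta(m)B_m,\qquad B_m(t)=\prod_l\binom{n_l}{m_l}t_l^{m_l}(1-t_l)^{n_l-m_l}.$$

Let $B^{(j)}_m$ be the same basis with $n_j$ replaced by $n_j-1$, and let $\mathbf e_j$ be the $j$th unit vector. Let $\bar\ell_j(m)$ be the average of $\ell_i(u)$ over all pairs in which $i\in M_j$ and $u\subseteq[n]\setminus i$ has class counts $m$. The two sides of Equation (8) are

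$$n_j\sum_m\bar\ell_j(m)B^{(j)}_m\qquad\text{and}\qquad n_j\sum_m\big(\beta(m+\mathbf e_j)-\beta(m)\big)B^{(j)}_m .$$

Comparing coefficients gives $\bar\ell_j(m)=\beta(m+\mathbf e_j)-\beta(m)$.

Now draw $\pi$ from $\mu$ and condition on its sequence of class labels. By Assumption 1, $\pi$ is uniform among the orderings with that sequence. A step that adds an item of class $j$ to a set with counts $m$ then has expected cost $\bar\ell_j(m)$. These costs sum to

$$\beta(n_1,\dots,n_g)-\beta(0,\dots,0)=\varphi(\mathbf 1)-\varphi(\mathbf 0),$$

which is zero by Equation (9). Hence $\mathbb E_\mu L=0$.

**Part (2).** Let $L$ have order $K=2r+2$, and let $\bar\pi$ be the reverse of $\pi$. The predecessors of $i$ in $\pi$ and in $\bar\pi$ are complementary in $[n]\setminus i$. So $\tilde L(\pi)=\frac12\big(L(\pi)+L(\bar\pi)\big)$ has the form of Equation (1), with terms

$$\tfrac12\big(\ell_i(x)+\ell_i(\mathbf 1-x)\big).$$

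The monomials of odd degree $2r+1$ cancel, so $\tilde L$ has order $K-1$. The averaged rule applied to $L$ equals the original rule applied to $\tilde L$. It therefore returns $\mathbb E_\mu\tilde L$, which equals $\mathbb E_\mu L$ by invariance under reversal.

**Part (3).** Fix $i$, and suppose that the rule has fewer than $\sum_{j\le r}\binom{n-1}j$ orderings. This sum is the dimension of the space of functions of degree at most $r$ on the subsets of $[n]\setminus i$. So some nonzero function $Q$ in that space vanishes at $\mathrm{Pre}_i(\pi)$ for every $\pi$ in the rule.

The cost $L(\pi)=Q(\mathrm{Pre}_i(\pi))^2$ has order $2r+1\le K$. The rule returns zero on it, although its mean is positive. Hence an exact rule has size at least $\sum_{j\le r}\binom{n-1}j$, which is at least $V/2$ by Pascal's rule. ∎

### Proof of Theorem 2

The lower bound is Theorem 1(3).

For the upper bound, let $\mathcal A$ be the set of orderings that consist of a prefix on a set $A$, a monotone middle segment, and a suffix on a set $B$, where $|A|+|B|\le r$. This set is closed under reversal. It contains the orderings of all short splits for $g=1$. By Theorem 1(1) and (2), the mean functional lies in the span of the functionals $L\mapsto L(\pi)$ with $\pi\in\mathcal A$. We can choose a basis from among these functionals, so it suffices to bound the dimension of their span. We regard them as functionals of $(\ell_1,\dots,\ell_n)$.

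A prefix contributes terms $\ell_i(u)$ with $|u\cup i|\le r$. There are $\sum_{j\le r}j\binom nj\le rV$ such terms. A suffix contributes terms with $|[n]\setminus u|\le r$, and again there are at most $rV$ of them.

Consider an increasing middle segment. For $i\notin A\cup B$, the set of predecessors is $[i-1]\triangle R_i$, where

$$R_i=\{b\in B:b<i\}\cup\{a\in A:a>i\}.$$

For $R\subseteq[n]\setminus i$, define

$$d_i(R)=\sum_{R'\subseteq R}(-1)^{|R\setminus R'|}\,\ell_i([i-1]\triangle R').$$

These functionals do not depend on $A$ or $B$. Möbius inversion gives $\ell_i([i-1]\triangle R_i)=\sum_{R\subseteq R_i}d_i(R)$. For $R\subseteq A\cup B$, the condition $R\subseteq R_i$ says that $i$ belongs to

$$J_R=\{i\in[n]:\max(R\cap B)<i<\min(R\cap A)\},$$

where $\max\emptyset=0$ and $\min\emptyset=n+1$. The set $J_R$ is either empty or a maximal interval of $[n]\setminus R$. The cost of the middle segment is therefore

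$$\sum_{R\subseteq A\cup B}\Big(\sum_{i\in J_R}d_i(R)-\sum_{i\in J_R\cap(A\cup B)}d_i(R)\Big).$$

The first inner sum is specified by a set $R$ with $|R|\le r$ and one of at most $r+1$ intervals. So there are at most $(r+1)V$ such sums over all choices of $A$ and $B$. Each term of the second inner sum has $|R\cup i|\le r$, so there are at most $rV$ such terms. Thus the increasing middle segments span a space of dimension at most $(2r+1)V$. Relabeling $i$ as $n+1-i$ gives the same bound for decreasing segments.

The total dimension is at most

$$2rV+2(2r+1)V=(6r+2)V\le3KV,$$

since $2r+1\le K$. ∎

### Proof of Theorem 3

Let $m=\lfloor (K+q)/2\rfloor$ and $n\ge K$.

For the upper bound, fix a set $T$ of size $q-1$. The function $\Delta_Tf$ on the subsets of $[n]\setminus T$ has degree at most $K-q+1$. By Equation (4), the Shapley value of $i$ for this function is $I_{T\cup i}(f)$. Theorem 2 and Proposition 1 give all these values from $O(n^{\lfloor (K-q)/2\rfloor})$ orderings of $[n]\setminus T$.

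For each such ordering and each $W\subseteq T$, run the pass that lists $W$, then that ordering, and then $T\setminus W$. These $2^{q-1}$ passes give $\Delta_Tf$ on every prefix of the ordering. Summing over $T$, the number of passes is

$$O\big(n^{q-1+\lfloor (K-q)/2\rfloor}\big)=O(n^{m-1}).$$

For the lower bound, suppose that an algorithm always uses fewer than $\binom nm/(n+1)$ passes. It then observes fewer than $\binom nm$ sets. For any such collection of sets, some nonzero homogeneous multilinear polynomial $Q$ of degree $m$ vanishes on all of them. Since $m\ge q$, we can choose a set $S$ of size $q$ inside one of its monomials. Then $\Delta_SQ$ is nonzero, has degree $m-q$, and does not involve the variables in $S$.

The set function $f^*=Q\cdot\Delta_SQ$ has degree at most $2m-q\le K$ and vanishes on the observed sets. It satisfies $\Delta_Sf^*=(\Delta_SQ)^2$, so $I_S(f^*)>0$ by Equation (4). Hence, after any run, some index is nonconstant on the affine space of functions consistent with the observations.

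Now draw the coefficients of $f$ as independent standard Gaussians, and fix the random choices of the algorithm. Each observation is a linear functional of $f$ chosen from the earlier observations. By induction, the conditional law of $f$ given the observations is a nondegenerate Gaussian on the affine space of consistent functions. A nonconstant linear functional has no atoms under this law, so the algorithm is correct with probability zero. Averaging over its random choices shows that it succeeds with probability zero on some $f$. Therefore at least $\binom nm/(n+1)=\Omega(n^{m-1})$ passes are needed. ∎
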